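\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{Sign Stability: A Simpler Coverage Proof for\\
Top-$K_n$ Retrieval Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval methods for conformal forecasting build a prediction set from the
residuals of similar past contexts. For one such method, RareCP, Heurich, Granz
and Landgraf proved that the retrieved CDF and its quantile are consistent and
that conditional coverage tends to the nominal level. Their proof uses one
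approximation argument to pass from the CDF to the quantile and another to pass
from the quantile to coverage. We replace both by a single observation: two
numbers have the same sign when their ratio is close to one. The whole theorem,
with unchanged hypotheses, then follows from one identity and one division. The
proof needs no upper and lower coverage bounds, no iterated limit and no weak
convergence theory. It also shows directly that the estimated set and the oracle
set make the same decision on the test response with probability tending to one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A forecast is more useful when it comes with a prediction set of known coverage.
Conformal prediction (CP) supplies such sets for exchangeable data~\cite{vovk}.
Time series are rarely exchangeable, so many sequential methods instead estimate
a local residual distribution and seek an asymptotic guarantee.

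RareCP~\cite{rarecp} estimates this distribution from the $K_n$ calibration
points whose learned states are nearest to the query. Its main theorem
\cite[Theorem~1]{rarecp} has three parts: (i) the weighted residual CDF is
consistent, (ii) its quantile is consistent, and (iii) coverage converges,
provided that the quantile remains consistent after conditioning on the test
state. Part~(i) is a triangle inequality applied to terms that the assumptions
control. The work lies in the other two parts. The original proof obtains~(ii)
from a separation margin at the true quantile. It obtains~(iii) by enclosing the
coverage probability between two bounds and taking two successive limits.

We treat (ii) and (iii) as the same question: does a small perturbation change a
sign? The sign of the estimated CDF minus the target level locates the quantile.
The sign of the estimated quantile minus the test residual decides coverage. In
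each case we divide by the population counterpart and find that the ratio tends
to one. Our contributions are:

\begin{itemize}
\item \textbf{One argument in place of two.}
Lemma~\ref{lem:sign}, whose proof is a single display, gives both quantile
consistency and coverage. Section~\ref{sec:method} proves the full theorem in
this way and relies on no cited result.

\item \textbf{Coverage through agreement with the oracle.}
We compare coverage events instead of bounding their probabilities. This allows
any dependence between the test residual and the calibration data, and it covers
two-sided intervals with no further estimate.
\end{itemize}

\section{Related work}

\subsection{Local calibration for time series}

Estimating conditional distributions and quantiles with local probability
weights goes back at least to Stone~\cite{stone}. In sequential CP,
\textit{KOWCPI}~\cite{kowcpi} uses kernel weights and
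\textit{ResCP}~\cite{rescp} uses similarities between reservoir states. Both
argue from CDF consistency to quantile consistency to coverage under mixing.
\textit{RareCP}~\cite{rarecp} adapts the ResCP argument to top-$K_n$ retrieval
under high-level stochastic assumptions. It is the closest work and contains the
only earlier proof of this theorem that we know. The setting, the assumptions,
the statement and the three error terms below all come from it.

A later line gives finite-sample bounds under other hypotheses.
\textit{RCCP}~\cite{rccp} corrects a retrieved interval and assumes slope and
Lipschitz conditions on the score CDFs. Min et al.~\cite{min} treat weighted CP
under density conditions, and Zhai et al.~\cite{zhai} treat split CP under
functional dependence. The theorem considered here makes none of these
assumptions.

\subsection{Quantiles and estimated thresholds}

Locating a quantile by inspecting the empirical CDF on either side of it is
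classical \cite[Section~2.3.1]{serfling}. Van der Vaart
\cite[Lemma~5.10]{vdv} phrases the idea through the signs of a monotone
estimating function, and our quantile step is an instance of it. Coverage with
an estimated threshold is usually deduced from Slutsky's lemma
\cite[Lemma~2.8]{vdv}. Comparison with an oracle set is also a standard device in
CP \cite[Chapter~5]{abb}. Lemma~\ref{lem:sign} follows from standard weak
convergence results, and we claim no novelty for its statement. Our point is
that it can be proved by a division and that it does the work of both steps.

\section{Method}
\label{sec:method}

We first restate the setting and assumptions of~\cite{rarecp}. We then prove the
sign lemma and deduce the theorem.

\subsection{Top-\texorpdfstring{$K_n$}{Kn} residual quantiles}
\label{sec:setting}

Let $Y_t$ be a response, $\widehat y_t$ its forecast and
$E_t=Y_t-\widehat y_t$ the signed residual. Each time $t$ has a normalized state
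$U_t\in\mathbb S^{d-1}$, whose law has support $\mathcal U$. The forecasting,
representation, retrieval and weighting rules are held fixed. The indices
$1,\dots,n$ are used for calibration, and $\star$ marks the test point. For
$v\in\mathcal U$, let $F_v$ be the CDF of $E_\star$ given $U_\star=v$, in a
fixed regular version.

Fix a query $u\in\mathcal U$ and a level $p\in(0,1)$. We omit both from the
notation and write $F=F_u$. For deterministic $1\le K_n\le n$, let $S_n$ consist
of the $K_n$ indices with the largest scores $U_i^\top u$, with ties resolved
from the states alone. Let $q=(q_1,\dots,q_n)$ be random probability weights
supported on $S_n$. Put
\[
  \widehat F_n(r)=\sum_i q_i\ind\{E_i\le r\},\qquad
  \widehat\xi_n=\inf\{r:\widehat F_n(r)\ge p\},\qquad
  \xi=\inf\{r:F(r)\ge p\}.
\]
Let $\mathcal G_n$ be a $\sigma$-field for which $U_1,\dots,U_n$, $S_n$ and $q$
are measurable, and let $m_i(r)=\Prob(E_i\le r\mid\mathcal G_n)$. Both $q_i$ and
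$m_i$ depend on $n$. The sampling error and the leakage are
\[
  R_n=\sup_r\Bigl|\sum_i q_i\bigl[\ind\{E_i\le r\}-m_i(r)\bigr]\Bigr|,\qquad
  D_n=\sup_r\Bigl|\sum_i q_i\bigl[m_i(r)-F_{U_i}(r)\bigr]\Bigr|.
\]
The retrieval radius and the local modulus are
\[
  h_n=\max_{i\in S_n}\|U_i-u\|_2,\qquad
  \omega(h)=\sup_{v\in\mathcal U,\ \|v-u\|_2\le h}\ \sup_r|F_v(r)-F(r)|.
\]

\begin{assumption}[Stochastic errors]
\label{ass:stoch}
The sequence $(U_t,E_t)$ is strictly stationary, the weights make no direct use
of the residuals, $D_n=o_p(1)$, and $R_n/\|q\|_2=O_p(1)$.
\end{assumption}

\begin{assumption}[Retrieval]
\label{ass:local}
We have $K_n\to\infty$, $K_n/n\to0$, $h_n=o_p(1)$, and
$\|q\|_2^2=O_p(K_n^{-1})$.
\end{assumption}

\begin{assumption}[Continuity and identification]
\label{ass:ident}
We have $\omega(h)\to0$ as $h\downarrow0$. The quantile $\xi$ is a finite
continuity point of $F$ with $F(\xi)=p$, and
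$F(\xi-\varepsilon)<p<F(\xi+\varepsilon)$ for all $\varepsilon>0$.
\end{assumption}

Finally, write $\Prob_u$ for the joint law of the calibration data and $E_\star$
given $U_\star=u$. This law depends on $n$, but under it $E_\star$ always has
CDF $F$.

\subsection{Sign stability}
\label{sec:sign}

We use the product rules $O_p(1)O_p(1)=O_p(1)$ and $o_p(1)O_p(1)=o_p(1)$. Both
hold under arbitrary dependence, because
$\Prob(|XY|>ab)\le\Prob(|X|>a)+\Prob(|Y|>b)$ for $a,b>0$.

\begin{lemma}[Sign stability]
\label{lem:sign}
Suppose that the real random variables $V_n$ share one law, with no atom at
zero, and that $W_n-V_n=o_p(1)$. Then $W_n$ and $V_n$ are nonzero and of the same
sign with probability tending to one.
\end{lemma}

\begin{proof}
The variables $1/V_n$ are almost surely finite and share one law, so they are
$O_p(1)$. Hence
\[
  \frac{W_n}{V_n}=1+(W_n-V_n)\cdot\frac1{V_n}=1+o_p(1),
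\]
which is positive with probability tending to one.
\end{proof}

\subsection{Consistency and coverage}
\label{sec:theorem}

\begin{theorem}[Top-$K_n$ consistency and coverage; Heurich, Granz and Landgraf]
\label{thm:main}
Under Assumptions~\ref{ass:stoch}--\ref{ass:ident}, the following hold.
\begin{enumerate}
\item[(i)] The error $\Delta_n=\sup_r|\widehat F_n(r)-F(r)|$ obeys
\[
  \Delta_n\le R_n+D_n+\omega(h_n),\qquad R_n=O_p(K_n^{-1/2}),\qquad
  \Delta_n\pto0 .
\]
\item[(ii)] We have $\widehat\xi_n\pto\xi$ and $F(\widehat\xi_n)\pto p$.
\item[(iii)] If $\widehat\xi_n\pto\xi$ also under $\Prob_u$, then
$\Prob_u(E_\star\le\widehat\xi_n)\to p$. For $p=1-\alpha$, the set
$\widehat C_n=(-\infty,\widehat y_\star+\widehat\xi_n]$, computed with query
$U_\star$, then satisfies
\[
  \Prob(Y_\star\in\widehat C_n\mid U_\star=u)\longrightarrow1-\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
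(i) Since the weights sum to one,
\[
  \widehat F_n(r)-F(r)
  =\sum_i q_i\bigl[\ind\{E_i\le r\}-m_i(r)\bigr]
  +\sum_i q_i\bigl[m_i(r)-F_{U_i}(r)\bigr]
  +\sum_{i\in S_n} q_i\bigl[F_{U_i}(r)-F(r)\bigr].
\]
By definition, the three sums have absolute values at most $R_n$, $D_n$ and
$\omega(h_n)$. The assumptions give $R_n=\|q\|_2\,O_p(1)=O_p(K_n^{-1/2})$ and make
all three bounds $o_p(1)$.

(ii) Fix $\varepsilon>0$. For $r=\xi\pm\varepsilon$, apply
Lemma~\ref{lem:sign} to the nonzero constant $V_n=F(r)-p$ and to
$W_n=\widehat F_n(r)-p$, which differ by at most $\Delta_n$. With probability
tending to one,
$\widehat F_n(\xi-\varepsilon)<p<\widehat F_n(\xi+\varepsilon)$, so the
nondecreasing function $\widehat F_n$ first reaches $p$ within $\varepsilon$ of
$\xi$. Thus $\widehat\xi_n\pto\xi$, and $F(\widehat\xi_n)\pto p$ by continuity at
$\xi$.

(iii) Under $\Prob_u$, the variable $V_n=\xi-E_\star$ has a fixed law, with no
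atom at zero because $F$ is continuous at $\xi$. By hypothesis it differs from
$W_n=\widehat\xi_n-E_\star$ by $o_p(1)$. Lemma~\ref{lem:sign} gives
\begin{equation}
\label{eq:oracle}
  \Prob_u\bigl(\ind\{E_\star\le\widehat\xi_n\}=\ind\{E_\star\le\xi\}\bigr)
  \longrightarrow1 .
\end{equation}
The second indicator has mean $F(\xi)=p$, so the mean of the first tends to $p$.
Given $U_\star=u$, the first is the indicator of $Y_\star\in\widehat C_n$.
\end{proof}

\begin{remark}[Oracle agreement and two-sided intervals]
Eq.~\eqref{eq:oracle} says more than part~(iii): the estimated set covers the
test response exactly when the oracle set $(-\infty,\widehat y_\star+\xi]$ does,
outside an event of vanishing probability. Suppose the hypotheses of~(iii) hold
at both levels $\alpha/2$ and $1-\alpha/2$. With probability tending to one,
$E_\star$ then lies strictly on the same side of each estimated quantile as of
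the corresponding true one. The central interval therefore has limiting
conditional coverage $1-\alpha$.
\end{remark}

\begin{remark}[Why the lemma is applied under two laws]
Part~(ii) concerns the unconditional law and part~(iii) concerns $\Prob_u$. One
cannot shorten the argument by deducing coverage from~(ii) alone.
Appendix~\ref{app:example} gives a process that satisfies
Assumptions~\ref{ass:stoch}--\ref{ass:ident} at every query but has limiting
coverage $(1+p)/2$.
\end{remark}

\section{Comparison with earlier proofs}
\label{sec:comparison}

\begin{table}[h]
\centering
\small
\caption{The steps of Theorem~\ref{thm:main} in the two proofs.}
\label{tab:steps}
\medskip
\begin{tabular}{lp{0.43\linewidth}p{0.34\linewidth}}
\toprule
Step & Proof in~\cite{rarecp} & Section~\ref{sec:theorem} \\
\midrule
CDF & Two nested decompositions & The same terms in one identity \\
Quantile & A separation margin and the event that $\Delta_n$ is below it
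  & Lemma~\ref{lem:sign} with $V_n=F(r)-p$ \\
Coverage & A lower bound at $\xi-\varepsilon$, an upper bound at
  $\xi+\varepsilon$, then $n\to\infty$ and $\varepsilon\downarrow0$
  & Lemma~\ref{lem:sign} with $V_n=\xi-E_\star$ \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The original proof.}
Table~\ref{tab:steps} aligns the two arguments. The CDF step differs only in
presentation, and the quantile step keeps the classical idea. The substantive
saving is that coverage no longer needs an argument of its own. Continuity of $F$
at $\xi$ now serves only to make a denominator nonzero. The division costs no new
tool, since both proofs already use the product rules to control $R_n$.

\paragraph{The textbook route.}
One could also cite a quantile convergence theorem for~(ii) and Slutsky's lemma
for~(iii). This moves the two arguments into the references. The usual proofs of
Slutsky's lemma use either the same pair of bounds
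\cite[Section~1.5.4]{serfling} or the portmanteau lemma \cite[Chapter~2]{vdv}.
The proof above uses neither.

\section{Conclusion}

We proved the top-$K_n$ theorem of RareCP at full strength from one identity and
one sign lemma. Quantile consistency is the case of the lemma with a constant
denominator, and coverage is the case with a random one.

\subsection{Limitations}
The original proof is already elementary, so the gain is one of economy. As
in~\cite{rarecp}, the bounds on $R_n$ and $D_n$ and the conditional convergence
in~(iii) are hypotheses of the theorem. They must still be checked in any given
model. Our argument gives no rate for the coverage error.

\subsection{Future work}
It would be useful to find dependence conditions that imply these hypotheses for
states built from overlapping windows. The functional dependence approach
of~\cite{zhai} is one candidate.

\begin{thebibliography}{99}

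\bibitem{vovk}
V.~Vovk, A.~Gammerman and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{rarecp}
M.~Heurich, M.~Granz and T.~Landgraf.
RareCP: Regime-aware retrieval for efficient conformal prediction.
arXiv:2605.08857, 2026.

\bibitem{stone}
C.~J. Stone. Consistent nonparametric regression.
\emph{Annals of Statistics}, 5(4):595--620, 1977.

\bibitem{kowcpi}
J.~Lee, C.~Xu and Y.~Xie.
Kernel-based optimally weighted conformal time-series prediction.
arXiv:2405.16828, 2024.

\bibitem{rescp}
R.~Neglia, A.~Cini, M.~M. Bronstein and F.~M. Bianchi.
ResCP: Reservoir conformal prediction for time series forecasting.
In \emph{ICLR}, 2026. arXiv:2510.05060.

\bibitem{rccp}
S.~Jin, K.~Kim, J.~Lee and Y.~Lee.
Retrieval-corrected conformal prediction for time series.
In \emph{CIKM}, 2026. arXiv:2608.10553.

\bibitem{min}
Y.~Min, L.~Peng and C.~Zou.
A unified theory of conditional coverage in weighted conformal prediction.
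arXiv:2605.11602, 2026.

\bibitem{zhai}
P.~S. Zhai, M.~Cheng and W.~B. Wu.
Conformal coverage for time series: Validity and inference.
arXiv:2609.33868, 2026.

\bibitem{serfling}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem{vdv}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{abb}
A.~N. Angelopoulos, R.~F. Barber and S.~Bates.
Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

\bibitem{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\end{thebibliography}

\appendix

\section{The conditional hypothesis cannot be dropped}
\label{app:example}

This example plays no part in the proof of Theorem~\ref{thm:main}.

\paragraph{The process.}
Let $C$ and $(C_t)$ be uniform on $\mathbb S^1$, let $N$ and $(N_t)$ be standard
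normal with CDF $\Phi$, and let $(B_t)$ be fair bits, all independent. Set
\[
  (U_t,E_t)=
  \begin{cases}
    (C,N), & B_t=1,\\
    (C_t,N_t), & B_t=0.
  \end{cases}
\]
The process is strictly stationary, though not ergodic. Take $\star=n+1$,
$K_n=\lfloor\sqrt n\rfloor$, uniform weights on $S_n$, and
$\mathcal G_n=\sigma(U_1,\dots,U_n)$.

\paragraph{The assumptions hold.}
Given all bits and states, each $E_t$ is standard normal. So $F_v=m_i=\Phi$,
which gives $D_n=0$, $\omega\equiv0$ and Assumption~\ref{ass:ident}. Fix $u$. By
the law of large numbers, every ball around $u$ contains a positive limiting
fraction of the states, so $h_n\to0$ almost surely. Since
$\|q\|_2^2=1/K_n$, Assumption~\ref{ass:local} holds.

Almost surely $C\ne u$, so eventually $E_i=N_i$ for all $i\in S_n$. The set $S_n$
is independent of $(N_t)$, and hence $(N_i)_{i\in S_n}$ is an i.i.d.\ normal
sample. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} states that the
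empirical CDF of $K$ i.i.d.\ variables is farther than $x$ from their CDF in
supremum norm with probability at most $2e^{-2Kx^2}$. Thus
$R_n=O_p(K_n^{-1/2})$, and Assumption~\ref{ass:stoch} holds.

\paragraph{Coverage has the wrong limit.}
The conditional law given $U_{n+1}=u$ is obtained by drawing $B_{n+1}$ fairly,
setting $C=u$ if $B_{n+1}=1$ and $C_{n+1}=u$ otherwise, and leaving the other
variables unchanged. If $B_{n+1}=0$, the calibration data keep their
unconditional law and are independent of $E_\star$. Coverage is then
$\mathbb E\,\Phi(\widehat\xi_n)$, which tends to $p$ by
Theorem~\ref{thm:main}(ii). If $B_{n+1}=1$, about $n/2$ calibration pairs equal
$(u,N)$, and almost surely no other pair has state $u$. With probability tending
to one, only such pairs are retrieved, so $\widehat\xi_n=N=E_\star$ and the test
point is covered. Altogether,
\[
  \Prob_u(E_\star\le\widehat\xi_n)\longrightarrow\frac{1+p}{2}\ne p .
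\]

\end{document}
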